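# The spectrum of multi-layer random features: what depth adds at finite width

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-layer random feature model is a linear combination of independent, untrained networks of finite width. Its approximation power is governed by the reproducing kernel Hilbert space (RKHS) of the finite-width Neural Network Gaussian Process (NNGP) kernel. We determine the spectral asymptotics of this kernel on the sphere $\mathbb S^{n-1}$. For tanh, the logistic function and similar activations, the eigenvalue of order $k$ at depth $L$ is $\exp(-(C+o(1))k^{2/(L+2)})$, with an explicit $C$. Hence every layer strictly enlarges the RKHS. At infinite width the eigenvalues are at most $\exp(-ck^{2/3})$ at every depth.

We then give each feature a geometrically distributed depth. For every non-constant activation with bounded derivatives of all orders, every width and Gaussian biases, the RKHS is exactly a Sobolev space. Its order is determined by the moment Lyapunov exponent of the network. This gives the exact trade-off between depth and the number of features needed for a harmonic of order $k$. Depth of order $\log k$ is necessary and sufficient for polynomial size, and the optimal size $k^{n-1+o(1)}$ is attained if and only if the Lyapunov exponent is non-negative. We also determine when these models approximate functions outside the Barron space.

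## 1 Introduction

The approximation power of a randomly initialized network is usually described by a kernel obtained in the infinite-width limit. In that limit depth seems to matter little. Deep and shallow ReLU kernels have the same eigenvalue decay, and smooth activations give small spaces of smooth functions at any depth [Bietti and Bach, 2021].

Takhanov [2024] studied a model in which no limit has to be taken. One samples $T$ independent networks of depth $L$ and finite width, and fits a linear combination of their outputs. This *multi-layer random feature model* (ML-RFM) approximates, at the rate $T^{-1/2}$, every function in the RKHS of a kernel $\tilde\Sigma^{(L)}$, the covariance of a finite random network. Because $\tilde\Sigma^{(L)}$ is difficult to analyze, that paper replaces it by its infinite-width limit $\Sigma^{(L)}$, so that finite width enters as an error term. It also finds that shallow features with activations such as the cosine cannot improve on Barron's theorem, and asks whether some optimization-free construction can.

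We study $\tilde\Sigma^{(L)}$ itself and show that finite width is a source of approximation power. The two kernels are uniformly close for wide networks, but their spaces are very different.

Theorem 1 gives the exact logarithmic asymptotics of the eigenvalues at any fixed depth and widths, and yields a strict depth hierarchy. Theorem 2, the main result, shows that features of random depth generate a Sobolev space, although each feature is smooth and all weights have the standard Gaussian initialization. Theorem 3 derives the exact trade-off between depth and size, with a phase transition at the onset of chaos. Theorem 4 shows that these models go beyond the Barron space precisely when mean-square gradients grow exponentially with depth. For networks with biases, this answers the question above.

**Related work.** Random features go back to Rahimi and Recht [2008], and deep kernels were related to random networks by Daniely et al. [2016]. Amid et al. [2022] experimented with whole finite networks as features. The spectral results closest to ours concern shallow or infinitely wide networks. Murray et al. [2023] bound the spectrum of the shallow tanh tangent kernel. Li et al. [2026] obtain the harmonic coefficients of one analytic neuron from its poles. Fu and Wang [2026] obtain Sobolev rates for shallow sigmoidal features by letting the scale of the weights grow. Di Lillo et al. [2024] describe how the spectral moments of $\Sigma^{(L)}$ depend on depth.

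For finite networks, it is known that tails of the output at one input become heavier with depth [Vladimirova et al., 2019; Zavatone-Veth and Pehlevan, 2021]. Typical and mean gradients are also known to grow at different rates [Hanin and Nica, 2020; Caesar, 2026]. Poole et al. [2016] connected chaos with expressivity through mean-field theory and experiments.

Several ideas in our proofs come from random dynamical systems. Roots of moment equations give power laws in the work of Kesten [1973] and Goldie [1991]. Baxendale and Stroock [1988] controlled two-point motions by eigenfunctions of the linearized dynamics, a method we adapt in Lemma 6. Nam et al. [1999] derived, by physical arguments, a law analogous to Theorem 2 for passive scalars with a finite lifetime.

## 2 Preliminaries and notations

Let $n\ge2$ and let $L_2$ refer to the uniform probability measure on $\mathbb S^{n-1}$. The spherical harmonics of order $k$ form a space of dimension $N(n,k)\asymp k^{n-2}$, and $f_k$ is the projection of $f$ onto it. The Gegenbauer polynomials $P_k$ are normalized by $P_k(1)=1$. A zonal Mercer kernel has the expansion
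$$K(\mathbf x,\mathbf y)=\kappa(\mathbf x^\top\mathbf y)=\sum_{k\ge0}\lambda_k(K)\,N(n,k)\,P_k(\mathbf x^\top\mathbf y),$$
and the norm of its RKHS is $\|f\|_{\mathcal H_K}^2=\sum_k\|f_k\|_{L_2}^2/\lambda_k$. The Sobolev space $H^s(\mathbb S^{n-1})$ corresponds to $\lambda_k\asymp(1+k)^{-2s}$.

We write $f\ll g$ for $f\le Cg$, and $f\asymp g$ if also $g\ll f$. Constants may depend on the dimension, the activation, the widths and other fixed parameters. They never depend on the order $k$, on the step $\theta$ used in the Appendix, or on a depth that is being summed or optimized over. Throughout, $B=\|\sigma\|_\infty$, and sup norms are taken on $\mathbb R$. The proofs are collected in the Appendix.

## 3 Finite-width networks and associated kernels

Fix widths $n_0=n,n_1,\dots,n_L$ and a bias level $b\ge0$. Set $\mathbf a_0(\mathbf x)=\mathbf x$ and
$$\mathbf z_h=G_h\mathbf a_{h-1}+b\,\boldsymbol\xi_h,\qquad \mathbf a_h=\frac{\sigma(\mathbf z_h)}{\sqrt{n_h}},\qquad h=1,\dots,L,$$
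where all entries of $G_h\in\mathbb R^{n_h\times n_{h-1}}$ and $\boldsymbol\xi_h\in\mathbb R^{n_h}$ are independent $\mathcal N(0,1)$ variables. The finite-width kernel is
$$\tilde\Sigma^{(L)}(\mathbf x,\mathbf y)=\mathbb E\big[\mathbf a_L(\mathbf x)^\top\mathbf a_L(\mathbf y)\big].$$
It is zonal and does not depend on $n_L$. We write $\lambda_k^{(L)}$ for its eigenvalues. For $n_L=1$ we call $\phi=\mathbf a_L$ a *feature of depth $L$*. The case $b=0$ is the model of Takhanov [2024].

The infinite-width kernels are $\Sigma^{(0)}(\mathbf x,\mathbf y)=\mathbf x^\top\mathbf y$ and $\Sigma^{(h)}(\mathbf x,\mathbf y)=\mathbb E[\sigma(g(\mathbf x))\sigma(g(\mathbf y))]$, where $g$ is a centered Gaussian field with covariance $\Sigma^{(h-1)}+b^2$.

The eigenvalues measure how many features are needed. Let $\phi_1,\phi_2,\dots$ be independent copies of a random function $\phi$ with $|\phi|\le B$ and zonal kernel $K(\mathbf x,\mathbf y)=\mathbb E[\phi(\mathbf x)\phi(\mathbf y)]$.

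**Definition 1.** Let $Y_k$ be a harmonic of order $k$ with $\|Y_k\|_{L_2}=1$. Then $T(Y_k)$ is the least $T$ such that, with probability at least $\frac12$, some $\mathbf w\in\mathbb R^T$ with $\|\mathbf w\|\le1$ satisfies $\|Y_k-\sum_{i\le T}w_i\phi_i\|_{L_2}\le\frac12$. For features of depth $L$ we write $T_L(Y_k)$.

**Lemma 1.** *For $f\in\mathcal H_K$ there are weights $w_i$, depending on the features, such that*
$$\mathbb E\|\mathbf w\|^2=\frac{\|f\|^2_{\mathcal H_K}}T,\qquad \mathbb E\Big\|f-\sum_{i\le T}w_i\phi_i\Big\|^2_{L_2}\le\frac{B^2\|f\|^2_{\mathcal H_K}}T .$$
*Moreover, $\frac1{8\lambda_k}\le T(Y_k)\le\big\lceil\frac{2+8B^2}{\lambda_k}\big\rceil$ for every $Y_k$.*

The first part is the standard sampling bound, as in Theorem 1 of Takhanov [2024]. Like the lower bounds of Yehudai and Shamir [2019], Definition 1 restricts the output weights. Some restriction is necessary, since exponentially large weights allow even shallow analytic features to reproduce high frequencies by cancellation [Li et al., 2026].

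## 4 Main results

We begin with fixed depth, under the following condition.

**(A)** The activation is real on $\mathbb R$ and meromorphic on $\mathbb C$. For some $r>0$ it has a pole with imaginary part $r$ and is bounded on every strip $|\operatorname{Im}z|\le\rho$ with $\rho<r$.

This holds for tanh with $r=\pi/2$ and for the logistic function with $r=\pi$.

**Theorem 1.** *Assume (A). Let $b\ge0$, $L\ge1$, $n_1,\dots,n_{L-1}\ge2$, and*
$$D=\frac{2r\sqrt{n_1\cdots n_{L-1}}}{\|\sigma'\|_\infty^{L-1}}.$$
*Then, as $k\to\infty$,*
$$-\log\max\big(\lambda_k^{(L)},\lambda_{k+1}^{(L)}\big)=(1+o(1))\,\frac{L+2}{2}\,(Dk)^{\frac2{L+2}}.$$
*If $b>0$, the maximum can be replaced by $\lambda_k^{(L)}$.*

The maximum is needed because, without biases, an odd activation produces no even harmonics.

The formula has a simple explanation. With probability about $e^{-LR^2/2}$, all $L$ weight matrices stretch aligned directions by a large factor $R$. The feature then has a complex pole at distance $D/(2R^L)$ from the sphere, and its energy at frequency $k$ is about $e^{-Dk/R^L}$. The stated rate is the minimum of $LR^2/2+Dk/R^L$ over $R$.

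**Corollary 1.** *Assume (A), and let $b>0$ or $\sigma$ be odd. Whatever widths (at least 2) are used at each depth,*
$$\mathcal H_{\tilde\Sigma^{(1)}}\subsetneq\mathcal H_{\tilde\Sigma^{(2)}}\subsetneq\mathcal H_{\tilde\Sigma^{(3)}}\subsetneq\cdots .$$
*At equal depth, a smaller product of widths gives a strictly larger space. In contrast, for every $L$ there is $c>0$ with $\lambda_k(\Sigma^{(L)})\ll e^{-ck^{2/3}}$, and so $\mathcal H_{\Sigma^{(L)}}\subsetneq\mathcal H_{\tilde\Sigma^{(2)}}$.*

Thus features with three neurons ($n_1=2$, $n_2=1$) generate a space containing the NNGP spaces of all depths. By Lemma 1, each further layer reduces $T_L(Y_k)$ by a superpolynomial factor.

**Remark 1.** Theorem 1 also holds for the mean finite-width tangent kernel $\tilde\Sigma^{(L)}(\mathbf x,\mathbf y)+\mathbb E[\nabla\phi(\mathbf x)^\top\nabla\phi(\mathbf y)]$, where the gradient is taken in all $G_h$ and $\boldsymbol\xi_h$.

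We now let the depth vary. Analyticity is no longer needed.

**(B)** The activation is non-constant and smooth, and it and each of its derivatives are bounded. All hidden widths equal $m\ge1$, and $b>0$.

Let $\mathbf x(t)=(\cos t,\sin t,0,\dots,0)$ and $J_L=\|\frac d{dt}\mathbf a_L(\mathbf x(t))|_{t=0}\|$, with $n_L=m$. The *moment Lyapunov exponent* is
$$\Lambda(p)=\lim_{L\to\infty}\frac1L\log\mathbb E\,J_L^p,\qquad p>0 .$$
It depends on $\sigma$, $m$ and $b$, but not on $n$.

**Lemma 2.** *Under (B) the limit exists, and $\Lambda$ is convex and real-analytic. The ratio $\Lambda(p)/p$ increases strictly from a limit $\gamma\in[-\infty,\infty)$ at $p=0$ to $+\infty$. If $\log|\sigma'|$ is integrable against every centered Gaussian density, then $\gamma=\lim_L\frac1L\mathbb E\log J_L$.*

The number $\gamma$ is the Lyapunov exponent, and the network is called chaotic if $\gamma>0$. Put
$$\beta_*=\inf\{p>0:\Lambda(p)>0\}.$$
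Then $\beta_*$ is finite, and $\beta_*=0$ exactly when $\gamma\ge0$. The function $\Lambda$ is an increasing bijection from $(\beta_*,\infty)$ onto $(0,\infty)$. We denote its inverse by $\beta(u)$.

For $u>0$, let each feature choose its depth $L\ge1$ independently, with probability $(e^u-1)e^{-uL}$. The kernel of this ML-RFM is
$$K_u=(e^u-1)\sum_{L\ge1}e^{-uL}\,\tilde\Sigma^{(L)} .$$
The expected number of neurons in a feature is at most $m/(1-e^{-u})$.

**Theorem 2.** *Assume (B). For every $u>0$ we have $\lambda_k(K_u)\asymp(1+k)^{-(n-1)-\beta(u)}$. Hence, with equivalent norms,*
$$\mathcal H_{K_u}=H^{\frac{n-1+\beta(u)}2}(\mathbb S^{n-1}).$$

So every Sobolev space of order $s>\frac{n-1+\beta_*}2$ is the RKHS of an ML-RFM with the given activation and width: take $u=\Lambda(2s-n+1)$. This holds even in the ordered phase, where the infinite-width spectral moments decay exponentially with depth [Di Lillo et al., 2024].

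The proof follows two inputs at a small angle $\theta$ through the layers. We show that the discounted probability that their images become separated by a fixed distance is of exact order $\theta^{\beta(u)}$. By Bernstein's inequality, such a separation forces energy at frequencies of order $1/\theta$ and above. For the converse, finite differences of all orders are controlled by the same probability.

Varying $u$ gives information about individual depths. For $\alpha>0$ define
$$I(\alpha)=\sup_{p>\beta_*}\big(p-\alpha\Lambda(p)\big).$$
By Lemma 2, $I$ is finite and non-increasing, with $I(0+)=\infty$ and $I(\infty)=\beta_*$.

**Theorem 3.** *Assume (B). For every $\alpha>0$ and any unit harmonics $Y_k$,*
$$\min_{L\le\alpha\log k}T_L(Y_k)=k^{\,n-1+I(\alpha)+o(1)},\qquad \min_{L\ge1}T_L(Y_k)=k^{\,n-1+\beta_*+o(1)} .$$

**Remark 2.** Polynomially many features therefore suffice at depth $O(\log k)$, and do not suffice at depth $o(\log k)$.

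The exponent $n-1$ is the best possible. Any bounded feature with a zonal kernel has $\sum_jN(n,j)\lambda_j\le B^2$, so some order $j\le k$ needs $\gg k^{n-1}$ features. By Theorem 3, the standard initialization attains this exponent if and only if $\gamma\ge0$. When $\gamma>0$, depth $\gamma^{-1}\log k$ is enough, because $I(1/\gamma)=0$.

### 4.1 Comparison with the Barron space

The Barron norm $C_{f,\mathbb S^{n-1}}$ is the infimum of $\int\|\boldsymbol\omega\|\,|\widehat g(\boldsymbol\omega)|\,d\boldsymbol\omega$ over extensions $g$ of $f$ to $\mathbb R^n$ that satisfy $g(\mathbf x)-g(\mathbf 0)=\int(e^{\mathrm i\boldsymbol\omega^\top\mathbf x}-1)\widehat g(\boldsymbol\omega)\,d\boldsymbol\omega$ on the sphere. Barron [1993] obtained the error $O(C_{f,\mathbb S^{n-1}}T^{-1/2})$ with $T$ optimized sigmoidal neurons.

**Theorem 4.** *Assume (B) and let $u>0$.*

1. *If $u\le\Lambda(2)$, then $\mathcal H_{K_u}$ contains functions with $C_{f,\mathbb S^{n-1}}=\infty$.*
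2. *If $u>\Lambda(2)$, then $C_{f,\mathbb S^{n-1}}\ll\|f\|_{\mathcal H_{K_u}}$.*
3. *If $\Lambda(2)<0$, the bound in part 2 holds for the kernel of every distribution of depths.*

In the first case, untrained networks of constant expected size achieve the rate $T^{-1/2}$ on functions for which Barron's theorem gives no bound.

## 5 Examples

The computations for these examples are in Appendix H.

**Tanh at fixed depth.** Let $b>0$ and let the hidden widths be $m\ge2$. Then
$$\log T_L(Y_k)\sim\frac{L+2}2\big(\pi^2m^{L-1}k^2\big)^{\frac1{L+2}}.$$

**Activations of slope at most one.** For tanh, the logistic function, $\cos x$ and $e^{-x^2/2}$ we have $\Lambda(2)<0$, so $2<\beta_*<\infty$. Depth makes $T_L(Y_k)$ polynomial, but the RKHS stays inside the Barron space.

**Rescaled activations.** For any $\sigma$ as in (B), the activation $\sigma(ax)$ has $\Lambda(2)>0$ for all large $a$. Its ML-RFM goes beyond the Barron space for small $u$.

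**A chaotic example.** For $\sigma(x)=\cos4x$ and $b=1$ we have $\gamma>0.05$ at every width. Every $H^s(\mathbb S^{n-1})$ with $s>\frac{n-1}2$, that is, every Sobolev space that has a reproducing kernel, equals $\mathcal H_{K_u}$ for some $u$. Some depth $L\le20\log k$ gives $T_L(Y_k)=k^{n-1+o(1)}$.

## 6 Conclusions

For smooth activations, the infinite-width kernel does not describe the approximation power of multi-layer random features. At fixed depth, each layer changes the order of decay of the spectrum. At random depth, the RKHS is a Sobolev space determined by $\Lambda$. The sign of $\Lambda(2)$ decides whether the kernels $K_u$ can leave the Barron space, and the sign of $\gamma$ decides whether the optimal size is attained.

The results are asymptotic in $k$ for fixed dimension and widths, and we have not estimated how large $k$ must be for a wide network. Theorem 1 does not cover entire activations, and our proofs of Theorems 2–4 require biases.

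---

# Appendix

## A Proof of Lemma 1 and properties of zonal kernels

**Proof of Lemma 1.** The map $f\mapsto\mathbb E[\langle\phi,f\rangle\phi]$ is the integral operator of $K$. Hence the terms of $g(\phi)=\sum_{k:\lambda_k>0}\langle\phi,f_k\rangle/\lambda_k$ are orthogonal random variables, $\mathbb Eg^2=\|f\|^2_{\mathcal H_K}$, and $\mathbb E[g(\phi)\phi]=f$. Take $w_i=g(\phi_i)/T$. The formula for the variance of a mean gives the first claim.

For $f=Y_k$, Markov's inequality bounds the probability of failure in Definition 1 by $(1+4B^2)/(T\lambda_k)$. Conversely, success implies $\sum_iw_i\langle\phi_i,Y_k\rangle\ge\frac12$, and so $\sum_i\langle\phi_i,Y_k\rangle^2\ge\frac14$. This event has probability at most $4T\lambda_k$. ∎

**Lemma 3.** *Let $K$ be $\tilde\Sigma^{(L)}$ or a mixture of such kernels over $L$. Then $\lambda_{k+2}\le\lambda_k$. If $b>0$, then $\lambda_j\le\max(2b^2,b^{-2})\lambda_k$ for all $j\ge k$.*

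**Proof.** Condition on all layers except the first. The feature is then a bounded function of the Gaussian vector $\mathbf z_1(\mathbf x)$. Its Hermite expansion gives $\kappa(t)=\sum_jg_j(t+b^2)^j$ with $g_j\ge0$, and the series converges uniformly on $[-1,1]$. So it suffices to treat $\kappa(t)=(t+b^2)^j$.

By the Funk–Hecke and Rodrigues formulas,
$$\lambda_k(t^j)=\frac{\Gamma(n/2)\,j!}{2^j\,(\frac{j-k}2)!\;\Gamma(\frac{j+k+n}2)}$$
if $j-k$ is even and non-negative, and $\lambda_k(t^j)=0$ otherwise. Replacing $k$ by $k+2$ multiplies this by $\frac{j-k}{j+k+n}\le1$. This proves the first claim.

Next, $tP_k=A_kP_{k+1}+(1-A_k)P_{k-1}$, where $A_0=1$ and $A_k=\frac{k+n-2}{2k+n-2}\in[\frac12,1]$. Let $g=(t+b^2)^{j-1}$ and $\tilde g=(t+b^2)g$. The recurrence and the first claim give
$$\lambda_{k+1}(\tilde g)\le b^2\lambda_{k+1}(g)+\lambda_k(g),\qquad \lambda_k(\tilde g)\ge\tfrac12\lambda_{k+1}(g)+b^2\lambda_k(g).$$
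Hence $\lambda_{k+1}(\tilde g)\le\max(2b^2,b^{-2})\lambda_k(\tilde g)$. Together with the first claim, this proves the second. ∎

We will work on a great circle. For a zonal Mercer kernel write
$$\kappa(\cos t)=\sum_{i\in\mathbb Z}c_ie^{\mathrm iit},\qquad M_p=\sum_ic_i\,i^{2p},\qquad \tau(k)=\sum_{j>k}N(n,j)\lambda_j .$$
If $K$ is the kernel of a smooth, rotation-invariant random function $\phi$, then $F(t)=\phi(\mathbf x(t))$ is stationary and $c_i=\mathbb E\|\widehat F(i)\|^2$. By Parseval's identity, $M_p=\mathbb E\|F^{(p)}(0)\|^2$. Here $\phi$ may be vector-valued.

**Lemma 4.** *For $k,p\ge1$, with constants depending only on $n$,*
$$\lambda_k\ll c_k,\qquad M_p\le\sum_jN(n,j)\lambda_j\,j^{2p},\qquad \tau(2k)\ll\sum_{|i|>k}c_i\le\tau(k).$$

**Proof.** Let $n\ge3$ and $\mu=\frac{n-2}2$. By formula (4.9.19) of Szegő [1975],
$$P_j(\cos t)=\sum_{l=0}^jq_{j,l}\,e^{\mathrm i(j-2l)t},\qquad q_{j,l}=\binom jl\frac{(\mu)_l(\mu)_{j-l}}{(2\mu)_j}.$$
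The weights $q_{j,\cdot}$ are the law of a binomial variable whose success probability has the $\mathrm{Beta}(\mu,\mu)$ distribution. So the mass $N(n,j)\lambda_j$ is spread over frequencies $|i|\le j$. This gives the two inequalities written with $\le$.

By the law of large numbers, the share of the frequencies $|i|\ge j/2$ is bounded below uniformly in $j$. This gives the bound on $\tau(2k)$. Finally, $c_k\ge N(n,k)q_{k,0}\lambda_k$ and $N(n,k)q_{k,0}\asymp k^\mu\ge1$. For $n=2$ all claims follow from $P_j(\cos t)=\cos jt$. ∎

## B Proof of Theorem 1

Let $n_L=1$, $\Pi=n_1\cdots n_{L-1}$ and $F(t)=\phi(\mathbf x(t))$. We write $\mathbf z_h(t)$ for $\mathbf z_h(\mathbf x(t))$ and allow complex $t$.

**Lemma 5.** *As $p\to\infty$, $M_p=e^{o(p)}D^{-2p}(2p/e)^{(L+2)p}$.*

**Proof.** *Upper bound.* Fix $\rho<r$, $S>\|\sigma'\|_\infty$ and $\varepsilon>0$. By Cauchy's estimates there is $\delta\in(0,\rho)$ such that $|\sigma'|\le S$ on the strip $|\operatorname{Im}z|\le\delta$. On this strip $|\operatorname{Im}\sigma(z)|\le S|\operatorname{Im}z|$.

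Let $R_h=\max(\|G_h\|_F,A)$ for a large constant $A$, and define $y>0$ by
$$\sinh y=\frac{\rho\sqrt\Pi}{S^{L-1}R_1\cdots R_L}.$$
If $|\operatorname{Im}t|\le y$, then $\|\operatorname{Im}\mathbf x(t)\|\le\sinh y$. By induction on $h$,
$$\|\operatorname{Im}\mathbf z_h(t)\|\le\rho\prod_{j=h+1}^L\frac{\sqrt{n_{j-1}}}{SR_j}.$$
The induction continues because, for large $A$, the right side is below $\delta$ whenever $h<L$.

Thus $F$ is analytic and bounded by a deterministic constant on $|\operatorname{Im}t|\le y$. Hence $|F^{(p)}(0)|\ll p!\,y^{-p}$. For large $A$ we also have $y\ge(1-\varepsilon)\sinh y$.

The variables $\|G_h\|_F^2$ are independent and chi-square with fixed numbers of degrees of freedom, so $\mathbb ER_h^{2p}=e^{o(p)}(2p/e)^p$. Therefore
$$M_p\le e^{o(p)}\Big(\frac pe\Big)^{2p}\Big(\frac{2p}e\Big)^{Lp}\Big(\frac{S^{L-1}}{(1-\varepsilon)\rho\sqrt\Pi}\Big)^{2p}.$$
Now let $\rho\to r$, $S\to\|\sigma'\|_\infty$ and $\varepsilon\to0$.

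*Lower bound, step 1: a rare event.* Let $x_L+\mathrm ir$ be a pole of $\sigma$, of order $d$. Choose a real $x_*$ with $\sigma(x_*)\sigma'(x_*)\ne0$. The value $|\sigma'(x_*)|$ can be taken arbitrarily close to $\|\sigma'\|_\infty$.

Put $R=\sqrt{2p}$, $\mathbf c_0=\mathbf e_1$, $\mathbf u_0=\mathbf e_2$ and $\mathbf u_L=1$. For $1\le h<L$ put $x_h=x_*$ and $\mathbf c_h=\sigma(x_*)\mathbf 1/\sqrt{n_h}$, and let $\mathbf u_h\in\mathbb R^{n_h}$ be a unit vector orthogonal to $\mathbf 1$. This is where $n_h\ge2$ is used. Define
$$G_h^*=x_h\frac{\mathbf 1\,\mathbf c_{h-1}^\top}{\|\mathbf c_{h-1}\|^2}+R\,\mathbf u_h\mathbf u_{h-1}^\top,\qquad \boldsymbol\xi_h^*=\mathbf 0 .$$
Then $G_h^*\mathbf c_{h-1}=x_h\mathbf 1$ and $G_h^*\mathbf u_{h-1}=R\mathbf u_h$.

Let $\mathcal E$ be the event that the vector of all parameters lies within distance $R^{-L}$ of this configuration. The configuration has squared norm $LR^2+O(1)$, so
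$$\mathbb P(\mathcal E)\ge e^{-Lp-O(\log p)}.$$

*Step 2: the network on $\mathcal E$.* Put $\omega_1=R$ and $\omega_{h+1}=R\sigma'(x_*)\omega_h/\sqrt{n_h}$, so that $|\omega_h|\asymp R^h$. We claim that on $\mathcal E$, uniformly for $\zeta$ in any fixed complex disc,
$$\mathbf z_h(\zeta/\omega_L)=x_h\mathbf 1+\zeta\,\frac{\omega_h}{\omega_L}\,\mathbf u_h+O(R^{h-L-1}).\tag{1}$$
For $h=1$ this follows by expanding the sine and cosine. Suppose it holds for some $h<L$. Since $R^{2(h-L)}\le R^{h-L-1}$, Taylor's formula at $x_*$ gives
$$\mathbf a_h=\mathbf c_h+\zeta\,\frac{\sigma'(x_*)\,\omega_h}{\sqrt{n_h}\,\omega_L}\,\mathbf u_h+O(R^{h-L-1}).$$
Apply $G_{h+1}=G^*_{h+1}+O(R^{-L})$, whose norm is $O(R)$, and add the bias, which is $O(R^{-L})$. This proves (1) for $h+1$.

Taking $h=L$, we obtain
$$f(\zeta):=F(\zeta/\omega_L)=\sigma\big(x_L+\zeta+O(1/R)\big),$$
where the error term is analytic in $\zeta$ and real for real $\zeta$.

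*Step 3: a large derivative.* Choose $r'>r$ so that $\pm\mathrm ir$ are the only poles of $\sigma(x_L+\cdot)$ in $|\zeta|\le r'$. By Rouché's theorem, for large $p$ the only poles of $f$ in this disc are a point $\zeta_*=\mathrm ir+O(1/R)$ and its conjugate. Both have order $d$, and $f$ is uniformly bounded on $|\zeta|=r'$.

Let $Q(\zeta)=(\zeta-\zeta_*)^{d-1}(\zeta-\bar\zeta_*)^d$. In the disc, $Qf$ has a single, simple pole. Its residue converges to a non-zero constant, uniformly on $\mathcal E$. By the residue theorem, the $p$-th Taylor coefficient of $Qf$ is
$$-\zeta_*^{-p-1}\operatorname{Res}_{\zeta_*}(Qf)+O\big((r')^{-p}\big),$$
which has modulus $e^{o(p)}r^{-p}$.

The polynomial $Q$ has degree $2d-1$ and bounded coefficients. So on $\mathcal E$ some $j\in(p-2d,p]$ satisfies
$$|F^{(j)}(0)|=|\omega_L|^j|f^{(j)}(0)|\ge e^{-o(p)}\,p!\,|\omega_L|^pr^{-p}.$$
Since $M_j\le M_p$ for $1\le j\le p$, we conclude that
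$$2d\,M_p\ge e^{-Lp-o(p)}\Big(\frac pe\Big)^{2p}(2p)^{Lp}\Big(\frac{|\sigma'(x_*)|^{L-1}}{r\sqrt\Pi}\Big)^{2p}.$$
It remains to let $|\sigma'(x_*)|\to\|\sigma'\|_\infty$. ∎

**Proof of Theorem 1.** Put $\ell=L+2$ and $y_j=\frac12(Dj)^{2/\ell}$, so that $j^{2p}=D^{-2p}(2y_j)^{\ell p}$. By Lemmas 4 and 5,
$$\lambda_j\ll M_p\,j^{-2p}=e^{o(p)}\Big(\frac p{e\,y_j}\Big)^{\ell p}.$$
With $p=\lfloor y_j\rfloor$ this gives
$$\lambda_j\le e^{-(1+o(1))\ell y_j},\tag{2}$$
which is the required upper bound.

The same lemmas give
$$e^{-\ell p-o(p)}\le\sum_{j\ge1}N(n,j)\,\lambda_j\,(y_j/p)^{\ell p}.\tag{3}$$
Fix $\varepsilon\in(0,1)$ and write $t=y_j/p$. By (2), for each $\eta>0$ the $j$-th term is
$$\ll e^{-\eta y_j}\exp\big(\ell p\,[\log t-(1-\eta)t]\big).$$
For small $\eta$, the supremum of the bracket over $|t-1|\ge\varepsilon$ is strictly below $-1$. Since $\sum_je^{-\eta y_j}<\infty$, those terms are negligible in (3).

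Only polynomially many terms remain. Hence some $j$ with $|y_j/p-1|<\varepsilon$ satisfies $\lambda_j\ge e^{-(1+\varepsilon)\ell p-o(p)}$. Given $k$, take $p=\lceil y_{k+1}/(1-\varepsilon)\rceil$. Then $j>k+1$, and Lemma 3 gives $\max(\lambda_k,\lambda_{k+1})\ge\lambda_j$. If $b>0$, it gives $\lambda_k\gg\lambda_j$. Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Remark 1.** The tangent kernel dominates $\tilde\Sigma^{(L)}$, which gives the lower bound. On the strip $|\operatorname{Im}t|\le y$ of Lemma 5, the chain rule bounds each parameter derivative of $F$ by $O(R_1\cdots R_L)$. This changes the upper bound on $M_p$ by a factor $e^{o(p)}$, so (2) still holds. ∎

## C Proof of Corollary 1: comparison with infinite width

By Theorem 1 and Lemma 3, all eigenvalues of $\tilde\Sigma^{(L)}$ are positive when $b>0$. When $b=0$ and $\sigma$ is odd, the odd eigenvalues are positive, and the even ones vanish at both finite and infinite width. The inclusions then follow by comparing rates of decay. It remains to prove the bound for $\Sigma^{(L)}$, which is a routine estimate.

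Write $\Sigma^{(h)}(\mathbf x,\mathbf y)=\kappa_h(\mathbf x^\top\mathbf y)$. The variance at each layer is constant on the sphere, so $\kappa_h=f_h\circ\kappa_{h-1}$. By the Hermite expansion, $f_h$ is a power series with non-negative coefficients. Differentiating a Gaussian expectation in the covariance, and using Cauchy's estimates, gives
$$|f_h^{(p)}|\le\|\sigma^{(p)}\|_\infty^2\le C^{p+1}(p!)^2.$$
This Gevrey class is closed under composition. So $\kappa_L(t)=\sum_jg_jt^j$ with $g_j\ge0$, and $\kappa_L^{(p)}(1)\le C^{p+1}(p!)^2$ for a new constant $C$.

From $g_j\,p!\binom jp\le\kappa_L^{(p)}(1)$ we get $g_j\le C(Cp^2/j)^p$. Taking $p$ to be a small multiple of $\sqrt j$ gives $g_j\ll e^{-c\sqrt j}$. By Hoeffding's inequality, the $k$-th Fourier coefficient of $\cos^jt$ is at most $e^{-k^2/(2j)}$. Lemma 4 now gives
$$\lambda_k(\Sigma^{(L)})\ll\sum_{j\ge1}e^{-c\sqrt j-k^2/(2j)}\ll e^{-c'k^{2/3}}.\qquad∎$$

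## D Proof of Lemma 2: the transfer operator

From now on we assume (B) and take $n_L=m$. One layer is the random map $\Phi(\mathbf a)=\sigma(G\mathbf a+b\boldsymbol\xi)/\sqrt m$. Its domain is $\mathbb R^n$ in the first layer and $\mathbb R^m$ afterwards.

For $\|\mathbf a\|\le\max(B,1)$ and $\mathbf v\ne\mathbf 0$, define the state
$$\mathbf s(\mathbf a,\mathbf v)=\Big(\|\mathbf a\|^2,\frac{\mathbf a^\top\mathbf v}{\|\mathbf v\|}\Big)\in\mathcal S=\{(s_1,s_2):s_2^2\le s_1\le\max(B^2,1)\}.$$
The set $\mathcal S$ is compact and convex. Put $\mathbf Z=G\mathbf a+b\boldsymbol\xi$ and $\mathbf U=G\mathbf v/\|\mathbf v\|$. The pairs $(Z_i,U_i)$ are independent centered Gaussian vectors with covariance
$$\begin{pmatrix}s_1+b^2&s_2\\s_2&1\end{pmatrix}.$$
Its determinant is at least $b^2$. Hence the joint density $\varrho_{\mathbf s}$ of $(\mathbf Z,\mathbf U)$ satisfies, uniformly on $\mathcal S$,
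$$e^{-C\|\mathbf y\|^2}\ll\varrho_{\mathbf s}(\mathbf y),\qquad \varrho_{\mathbf s}(\mathbf y)+\|\nabla_{\mathbf s}\varrho_{\mathbf s}(\mathbf y)\|\ll e^{-c\|\mathbf y\|^2}.\tag{4}$$

Let $\mathbf a^+=\sigma(\mathbf Z)/\sqrt m$ and $\mathbf v^+=(\sigma'(Z_i)U_i)_{i\le m}/\sqrt m$. For $p>0$ define an operator on $C(\mathcal S)$ by
$$\mathcal L_p\psi(\mathbf s)=\mathbb E_{\mathbf s}\big[\|\mathbf v^+\|^p\,\psi(\mathbf s(\mathbf a^+,\mathbf v^+))\big],$$
where the integrand is zero when $\mathbf v^+=\mathbf 0$. By the chain rule, $\mathbb EJ_L^p=(\mathcal L_p^L1)(1,0)$.

*Existence.* By (4), $\mathcal L_p$ maps the unit ball to a bounded set of Lipschitz functions, so it is compact. It is positive, and its spectral radius is at least $\min\mathcal L_p1>0$. By the Krein–Rutman theorem, the spectral radius of such an operator is an eigenvalue with an eigenfunction $\psi_p\ge0$.

The eigenvalue equation shows that $\psi_p$ is Lipschitz. It is also strictly positive, since all the densities $\varrho_{\mathbf s}$ are. Comparing the constant $1$ with $\psi_p$ shows that $\Lambda(p)$ exists and that $\mathcal L_p\psi_p=e^{\Lambda(p)}\psi_p$. Hölder's inequality gives convexity.

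*Analyticity.* Consider the Markov operator $f\mapsto e^{-\Lambda(p)}\psi_p^{-1}\mathcal L_p(\psi_pf)$. By (4), all its transition measures dominate one non-zero measure. By Doeblin's theorem, its powers converge geometrically to a projection of rank one.

So $e^{\Lambda(p)}$ is an algebraically simple eigenvalue, and the rest of the spectrum lies in a smaller disc. The family $\mathcal L_p$ is holomorphic for $\operatorname{Re}p>0$. A simple isolated eigenvalue of a holomorphic family is holomorphic [Kato, 1966, Chapter VII], so $\Lambda$ is real-analytic.

*Monotonicity.* Let $q<p$. The variable $\|\mathbf v^+\|^p\psi_p(\mathbf s(\mathbf a^+,\mathbf v^+))$ is unbounded, hence non-constant. Jensen's inequality gives
$$\mathcal L_q\psi_p^{q/p}<e^{q\Lambda(p)/p}\,\psi_p^{q/p}$$
at every point of the compact set $\mathcal S$. Iterating, we get $\Lambda(q)/q<\Lambda(p)/p$.

For every $A>0$ we also have $e^{\Lambda(p)}\ge A^p\min_{\mathbf s}\mathbb P_{\mathbf s}(\|\mathbf v^+\|>A)$, and the minimum is positive. So $\Lambda(p)/p\to\infty$.

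*Identification of $\gamma$.* By the inequality of arithmetic and geometric means,
$$\chi(\mathbf s):=\mathbb E_{\mathbf s}\log\|\mathbf v^+\|\ge\mathbb E_{\mathbf s}\log|\sigma'(Z_1)|+\mathbb E\log|U_1|.\tag{5}$$
Under the integrability assumption, $\chi$ is bounded and $\mathbf v^+\ne\mathbf 0$ almost surely. The states then form a Markov chain that satisfies Doeblin's condition. So $\frac1L\mathbb E_{\mathbf s}\log J_L$ converges, uniformly in the initial state, to the stationary mean $\gamma_0$ of $\chi$.

Jensen's inequality gives $\gamma\ge\gamma_0$. Conversely, $\Lambda(p)/p\le\max_{\mathbf s}\frac1{pL}\log\mathbb E_{\mathbf s}J_L^p$ for each $L$. As $p\downarrow0$, these continuous functions of $\mathbf s$ decrease to $\frac1L\mathbb E_{\mathbf s}\log J_L$, and by compactness their maxima converge to its maximum. Letting $L\to\infty$ gives $\gamma\le\gamma_0$. ∎

## E Proof of Theorem 2

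For $q>0$ put $V_q(\mathbf a,\mathbf v)=\|\mathbf v\|^q\psi_q(\mathbf s(\mathbf a,\mathbf v))$ and $V_q(\mathbf a,\mathbf 0)=0$. Then $V_q\asymp\|\mathbf v\|^q$, and
$$\mathbb E\,V_q\big(\Phi(\mathbf a),\Phi'(\mathbf a)\mathbf v\big)=e^{\Lambda(q)}V_q(\mathbf a,\mathbf v).\tag{6}$$
As a function of $\mathbf v$, $V_q$ is homogeneous of degree $q$ and Lipschitz on the unit sphere, uniformly in $\mathbf a$. Hence, for $0<\eta\le\min(1,q)$,
$$|V_q(\mathbf a,\mathbf v)-V_q(\mathbf a,\mathbf v')|\ll\|\mathbf v-\mathbf v'\|^\eta\,(\|\mathbf v\|+\|\mathbf v'\|)^{q-\eta}.\tag{7}$$

Write $\mathbf a_L(t)$ for $\mathbf a_L(\mathbf x(t))$. Fix $\theta\in(0,1]$, let $\Delta f(t)=f(t+\theta)-f(t)$, and put $\mathbf v_L=\Delta\mathbf a_L(0)$. Then $\|\mathbf v_0\|\asymp\theta$, and all $\mathbf v_L$ are bounded by one constant. The pairs $(\mathbf a_L(0),\mathbf v_L)$ form a Markov chain with transition operator
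$$\mathcal PW(\mathbf a,\mathbf v)=\mathbb E\,W\big(\Phi(\mathbf a),\Phi(\mathbf a+\mathbf v)-\Phi(\mathbf a)\big).$$

The vectors $\Phi(\mathbf a+\mathbf v)-\Phi(\mathbf a)$ and $\Phi'(\mathbf a)\mathbf v$ have norms $O(\|\mathbf v\|\|\mathbf U\|)$ and differ by $O(\|\mathbf v\|^2\|\mathbf U\|^2)$. So (6) and (7) give
$$\mathcal PV_q=e^{\Lambda(q)}V_q+O(\|\mathbf v\|^{q+\eta}).\tag{8}$$

**Lemma 6.** *Let $u>0$, $\beta=\beta(u)$, $\eta=\min(1,\beta/2)$ and $p=\beta+\eta$. There is $\delta>0$ such that, for $\theta\in(0,1]$,*
$$\sum_{L\ge0}e^{-uL}\,\mathbb E\|\mathbf v_L\|^p\;\asymp\;\sum_{L\ge0}e^{-uL}\,\mathbb P(\|\mathbf v_L\|\ge\delta)\;\asymp\;\theta^\beta .$$

**Proof.** Denote the second sum by $\mathcal N$, and let $S_q=\sum_Le^{-uL}\mathbb EV_q(\mathbf a_L(0),\mathbf v_L)$. These sums are finite because $u>0$. We show that $\theta^\beta\ll S_p\ll\mathcal N\ll\theta^\beta$.

Let $q\ge\beta$. Separating the term $L=0$ and applying (8) to the others gives
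$$S_q=V_q(\mathbf a_0(0),\mathbf v_0)+e^{\Lambda(q)-u}S_q+O(S_{q+\eta}).$$
For $q=\beta$ the terms containing $S_\beta$ cancel, so $\theta^\beta\ll S_p$. For $q=p$ we have $\Lambda(p)>u$, so
$$S_p\ll S_{p+\eta}\ll\delta^\eta S_p+\mathcal N,$$
with constants independent of $\delta$. Hence $S_p\ll\mathcal N$ for every small $\delta$.

For the last inequality, put $W=V_\beta-AV_p+A'V_{p+\eta}$. By (8),
$$e^{-u}\mathcal PW-W\le C\|\mathbf v\|^p-A\big(e^{\Lambda(p)-u}-1\big)V_p+C(A+A')\|\mathbf v\|^{p+\eta}.$$
Choose $A$ so that the first two terms add up to at most $-\|\mathbf v\|^p$. Since $p$ is the midpoint of $\beta$ and $p+\eta$, we can then choose $A'$ so that $W\ge c\|\mathbf v\|^\beta$ everywhere, for some $c>0$. For small $\delta$ we now have $e^{-u}\mathcal PW\le W$ whenever $\|\mathbf v\|\le\delta$.

Let $W_*=\min(W,c\delta^\beta)$. We claim that
$$e^{-u}\mathcal PW_*\le W_*-(1-e^{-u})\,c\delta^\beta\,\mathbf 1\{\|\mathbf v\|\ge\delta\}.$$
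If $W<c\delta^\beta$, then $\|\mathbf v\|<\delta$, and $e^{-u}\mathcal PW_*\le e^{-u}\mathcal PW\le W=W_*$. Otherwise $W_*=c\delta^\beta$, and the claim follows from $\mathcal PW_*\le c\delta^\beta$.

Take expectations along the chain, multiply by $e^{-uL}$ and sum. The sum telescopes, and $\mathcal N\ll W_*(\mathbf a_0(0),\mathbf v_0)\ll\theta^\beta$. ∎

To control higher differences we need a discrete chain rule.

**Lemma 7.** *Let $j\ge2$ and $z_0,\dots,z_j\in\mathbb R$. Write $\Delta z_l=z_{l+1}-z_l$, and let $\rho$ be the maximum of $|\Delta^iz_l|^{1/i}$ over $1\le i<j$ and $0\le l\le j-i$. Then*
$$\big|\Delta^j[\sigma(z)]_0-\sigma'(z_0)\,\Delta^jz_0\big|\ll\rho^j .$$

**Proof.** We have $|\Delta^jz_0|\le2\rho^{j-1}$. Since $\sigma$ is bounded, this settles the case $\rho\ge1$.

Let $\rho<1$ and $Q(y)=\sum_{i<j}\binom yi\Delta^iz_0$. Then $Q(l)=z_l$ for $l<j$, and $z_j=Q(j)+\Delta^jz_0$. On $[0,j]$ we have $|Q^{(i)}|\ll\rho^i$ for $1\le i\le j$. By Faà di Bruno's formula $|(\sigma\circ Q)^{(j)}|\ll\rho^j$, so the $j$-th difference of the sequence $\sigma(Q(l))$ is $O(\rho^j)$.

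This difference and $\Delta^j[\sigma(z)]_0$ differ by $\sigma(z_j)-\sigma(Q(j))=\sigma'(\zeta)\Delta^jz_0$, where $|\zeta-z_0|\ll\rho$. Replacing $\zeta$ by $z_0$ costs $O(\rho^j)$. ∎

**Lemma 8.** *Let $p>0$ be arbitrary and put $E_j(L)=\mathbb E\,V_{p/j}(\mathbf a_L(0),\Delta^j\mathbf a_L(0))$. Then $E_j(0)\ll\theta^p$. For $j\ge2$ and $\varepsilon>0$ there is $C$, independent of $L$ and $\theta$, such that*
$$E_j(L+1)\le(1+\varepsilon)\,e^{\Lambda(p/j)}E_j(L)+C\sum_{1\le i<j}E_i(L).\tag{9}$$

**Proof.** The first claim follows from $\|\Delta^j\mathbf a_0\|=(2\sin\frac\theta2)^j$.

Let $\Phi$ be layer $L+1$, with matrix $G$. Applying Lemma 7 to each neuron gives
$$\Delta^j\mathbf a_{L+1}(0)=\Phi'(\mathbf a_L(0))\,\Delta^j\mathbf a_L(0)+\mathbf r,\qquad \|\mathbf r\|^{p/j}\ll\sum_{1\le i<j}\ \sum_{l\le j-i}\big(\|G\|\,\|\Delta^i\mathbf a_L(l\theta)\|\big)^{p/i}.$$
The matrix $G$ is independent of $\mathbf a_L$. By rotation invariance, the law of $\|\Delta^i\mathbf a_L(t)\|$ does not depend on $t$. Hence $\mathbb E\|\mathbf r\|^{p/j}\ll\sum_{i<j}E_i(L)$.

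By (7) and Young's inequality,
$$V_q(\mathbf a,\mathbf v+\mathbf r)\le(1+\varepsilon)V_q(\mathbf a,\mathbf v)+C\|\mathbf r\|^q.$$
Take $q=p/j$ and apply (6). ∎

**Proof of Theorem 2.** Let $\beta,p,\delta$ be as in Lemma 6. The quantities $\lambda_k$, $c_i$ and $\tau$ now refer to $K_u$, while $c_i^{(L)}$ and $\tau_L$ refer to $\tilde\Sigma^{(L)}$.

*Step 1: $\tau(k)\ll k^{-\beta}$.* For $j\ge2$ we have $p/j<\beta$, so $\Lambda(p/j)<u$. Choose $\varepsilon$ with $(1+\varepsilon)e^{\Lambda(p/j)-u}<1$. Multiply (9) by $e^{-u(L+1)}$ and sum over $L$. All the sums are finite. Induction on $j$, starting from Lemma 6, gives
$$\sum_Le^{-uL}E_j(L)\ll\theta^\beta\qquad\text{for every }j\ge1 .$$

Fix $j\ge p/2$. Since $\Delta^j\mathbf a_L$ is bounded,
$$\sum_ic_i^{(L)}\Big|2\sin\frac{i\theta}2\Big|^{2j}=\mathbb E\|\Delta^j\mathbf a_L(0)\|^2\ll E_j(L).\tag{10}$$
For $|i|>k$, the average of $|2\sin(i\theta/2)|^{2j}$ over $\theta\in(0,1/k]$ is bounded below by a positive constant. Summing (10) over $L$ with the weights $e^{-uL}$, and averaging over $\theta$, gives $\sum_{|i|>k}c_i\ll k^{-\beta}$. By Lemma 4, $\tau(k)\ll k^{-\beta}$.

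*Step 2: $\tau(k)\gg k^{-\beta}$.* Let $\mathcal V$ be the de la Vallée Poussin operator. Its Fourier multiplier takes values in $[0,1]$, equals $1$ for $|i|\le k$ and vanishes for $|i|\ge2k$. Its norm on bounded functions is at most $3$.

For $L\ge1$, Bernstein's inequality shows that $\mathcal V\mathbf a_L$ is $6Bk$-Lipschitz in $t$. Take $\theta=\delta/(12Bk)$, with $k$ large. If $\|\mathbf v_L\|\ge\delta$, then $\mathbf a_L-\mathcal V\mathbf a_L$ has norm at least $\delta/4$ at $t=0$ or at $t=\theta$. At each $t$, its mean square is at most $\sum_{|i|>k}c_i^{(L)}\le\tau_L(k)$. Hence
$$\mathbb P(\|\mathbf v_L\|\ge\delta)\le32\,\delta^{-2}\,\tau_L(k).$$
For large $k$ we have $\|\mathbf v_0\|<\delta$. Summing over $L\ge1$ and using Lemma 6 gives $\tau(k)\gg k^{-\beta}$.

*Step 3: individual eigenvalues.* By Lemma 3,
$$k^{n-1}\lambda_{2k}\ll\sum_{k<j\le2k}N(n,j)\lambda_j\le\tau(k),\tag{11}$$
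and the same holds for $\lambda_{2k+1}$. This gives the upper bound.

By Steps 1 and 2, there is a fixed integer $A$ such that $\tau(Ak)\le\tau(k)/2$ for all large $k$. By Lemma 3 again,
$$k^{-\beta}\ll\sum_{k<j\le Ak}N(n,j)\lambda_j\ll k^{n-1}\lambda_k .$$
Lemma 3 also shows that the finitely many remaining eigenvalues are positive. ∎

## F Proof of Theorem 3

Put $w_L=k^{n-1}\lambda_k^{(L)}$. By Lemma 1, $T_L(Y_k)\asymp k^{n-1}/w_L$ uniformly in $L$. Theorem 2 says that
$$Z(u):=\sum_{L\ge1}e^{-uL}w_L\asymp k^{-\beta(u)}\qquad\text{for every }u>0 .$$
On $(\beta_*,\infty)$ we have $\Lambda'(p)\ge\Lambda(p)/p>0$. By Lemma 2, $\beta(u)$ is therefore concave, increasing and continuously differentiable, with $\beta'(u)\to0$ as $u\to\infty$. Also, $I(\alpha)=\sup_{u>0}(\beta(u)-\alpha u)$.

*Depth at most $\alpha\log k$, upper bound.* For such $L$ and every $u$, we have $w_L\le e^{uL}Z(u)\ll k^{\alpha u-\beta(u)}$. Hence $\max_Lw_L\le k^{-I(\alpha)+o(1)}$.

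*Depth at most $\alpha\log k$, lower bound.* Fix $u$ with $\beta'(u)<\alpha$, and let $0<\varepsilon<\alpha-\beta'(u)$. For small $h>0$,
$$\sum_{L>(\beta'(u)+\varepsilon)\log k}e^{-uL}w_L\le k^{-h(\beta'(u)+\varepsilon)}Z(u-h)=o(Z(u)),$$
$$\sum_{L<(\beta'(u)-\varepsilon)\log k}e^{-uL}w_L\le k^{h(\beta'(u)-\varepsilon)}Z(u+h)=o(Z(u)).$$
There are $O(\log k)$ remaining depths, all below $\alpha\log k$. One of them satisfies
$$w_L\ge k^{-\beta(u)+u(\beta'(u)-\varepsilon)-o(1)}.$$

Let $\varepsilon\to0$, and then let $u$ decrease to $u_0=\inf\{u>0:\beta'(u)<\alpha\}$. If $u_0>0$, then $\beta(u)-u\beta'(u)\to\beta(u_0)-\alpha u_0\le I(\alpha)$. If $u_0=0$, then $\beta(u)-u\beta'(u)\le\beta(u)\to\beta_*\le I(\alpha)$. This proves the first formula.

*Unrestricted depth.* Letting $\alpha\to\infty$ gives $\sup_Lw_L\ge k^{-\beta_*-o(1)}$. If $\beta_*=0$, the matching upper bound follows from $\tau_L\le B^2$ and (11), which holds uniformly in $L$.

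Let $\beta_*>0$ and $0<p<\beta_*$, so that $\Lambda(p/j)<0$ for all $j\ge1$. By (8), there is $\varepsilon_0>0$ such that $\mathcal PV_p\le V_p$ whenever $V_p\le\varepsilon_0$. So $\min(V_p,\varepsilon_0)$ is a supermartingale along the chain. Since $V_p$ is bounded on the chain, $\sup_LE_1(L)\ll\theta^p$.

Now apply (9) with $(1+\varepsilon)e^{\Lambda(p/j)}<1$. Induction gives $\sup_LE_j(L)\ll\theta^p$ for every $j$. Averaging (10) over $\theta$ as before, and using Lemma 4 and (11), we obtain
$$\sup_L\lambda_k^{(L)}\ll(1+k)^{-(n-1)-p},\qquad 0<p<\beta_* .\tag{12}$$
Letting $p\to\beta_*$ completes the proof. ∎

## G Proof of Theorem 4

Let $s>\frac{n+1}2$. By the inverse trace theorem, each $f\in H^s(\mathbb S^{n-1})$ has an extension $g$ with $\|g\|_{H^{s+1/2}(\mathbb R^n)}\ll\|f\|_{H^s}$. As in Barron [1993], the Cauchy–Schwarz inequality gives
$$\int\|\boldsymbol\omega\|\,|\widehat g(\boldsymbol\omega)|\,d\boldsymbol\omega\ll\|g\|_{H^{s+1/2}}\Big(\int\frac{\|\boldsymbol\omega\|^2\,d\boldsymbol\omega}{(1+\|\boldsymbol\omega\|^2)^{s+1/2}}\Big)^{1/2}.$$
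The last integral is finite because $2s-1>n$. So $C_{f,\mathbb S^{n-1}}\ll\|f\|_{H^s}$.

Let $s\le\frac{n+1}2$. The Fourier representation shows that a function of finite Barron norm is Lipschitz. But $H^s(\mathbb S^{n-1})$ contains functions that are not Lipschitz, since the Sobolev embedding fails at the critical order $\frac{n-1}2+1$.

By Theorem 2, $\mathcal H_{K_u}$ falls in the first case exactly when $\beta(u)>2$, that is, when $u>\Lambda(2)$. This proves parts 1 and 2.

If $\Lambda(2)<0$, then $\beta_*>2$. By (12) with $2<p<\beta_*$, the RKHS of every mixture of depths embeds in $H^{(n-1+p)/2}(\mathbb S^{n-1})$. This proves part 3. ∎

## H The activation functions of Section 5

For tanh we have $D=\pi m^{(L-1)/2}$, and the formula follows from Theorem 1 and Lemma 1.

The number $e^{\Lambda(2)}$ lies between the minimum and the maximum over $\mathcal S$ of
$$\mathcal L_21(\mathbf s)=\mathbb E_{\mathbf s}\big[\sigma'(Z_1)^2U_1^2\big].$$
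A bounded non-constant $\sigma$ cannot have constant $|\sigma'|$, so the maximum is strictly below $\|\sigma'\|_\infty^2$. Hence $\Lambda(2)<0$ whenever $\|\sigma'\|_\infty\le1$.

For the activation $\sigma(ax)$, the set $\mathcal S$ does not depend on $a$. By (4), the minimum is
$$\gg a^2\int_{-1}^1\sigma'(az)^2\,dz=a\int_{-a}^a\sigma'(z)^2\,dz,$$
which tends to infinity with $a$.

For $\sigma(x)=\cos ax$, use the series $\log|\sin x|=-\log2-\sum_{j\ge1}\frac{\cos2jx}j$. Since $\mathbb E\cos(2jaZ_1)\le e^{-2ja^2b^2}$ and $\mathbb E\log|U_1|>-0.636$, inequality (5) gives
$$\gamma\ge\log\frac a2+\log\big(1-e^{-2a^2b^2}\big)-0.636 .$$
For $a=4$ and $b=1$ the right side exceeds $0.05$.
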